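# Data-driven Koopman MPC with terminal conditions beyond invariant dictionaries and stabilizable linearizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control (MPC) with terminal conditions for smooth control-affine systems. Predictions come from a bilinear model that is learned by extended dynamic mode decomposition (EDMD), propagated in the lifted space, and corrected by a polynomial computed offline. Neither an invariant dictionary nor a stabilizable linearization is assumed. For polynomial dictionaries and noise-free i.i.d. data, we prove a multi-step error bound proportional to the state and to a *gauge* of the input. The gauge encodes known structure of the plant, such as the absence of drift. With the gauge in the stage cost and with suitable terminal conditions, every sufficiently accurate predictor yields recursive feasibility and exponential stability at the update instants. Such terminal conditions exist if and only if some Hölder-bounded multi-step feedback locally exponentially stabilizes the plant and tolerates small structure-preserving perturbations. With inputs applied in blocks, this covers bracket-generating driftless systems and several underactuated systems with drift.

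## I. Introduction

Model predictive control (MPC) computes a feedback by repeatedly solving a constrained optimal control problem on a finite horizon [1]. A terminal cost and a terminal region are the classical means of keeping these problems feasible and making the closed loop stable [2]. When the model is learned from data, both properties have to survive its errors.

Extended dynamic mode decomposition (EDMD; [3]) learns a model by approximating the Koopman operator on a finite dictionary of observables. For control-affine plants, it leads to bilinear surrogates [4]. Finite-data error bounds are given in, e.g., [5], [6], and bounds proportional to the state and the input in [7], [8].

Building on the latter, Worthmann, Strässer, Schaller, Berberich, and Allgöwer [9] proved recursive feasibility and *practical* asymptotic stability of EDMD-based MPC with terminal conditions, assuming an invariant dictionary. Schimperna et al. [10] obtained exponential stability for state-space surrogates with small proportional errors and verified their hypotheses for kernel EDMD. Related results treat MPC without terminal conditions [11], parametric mismatch [12], linear lifted models [13], and margins uniform in the horizon [14]. Higuchi and Sato [15] prove exponential stability of a tube-based scheme.

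To our knowledge, two restrictions remain. The first concerns bilinear prediction in the lifted space, as used in [9]. Without invariance, the predictions leave the set on which one-step bounds are valid. For this reason, [15] reprojects to the state space after every step, while the lifted scheme of [16] guarantees input-to-state stability.

The second restriction is that these exponential stability results operate in the regime of a stabilizable linearization. This excludes nonholonomic vehicles, for which quadratic costs can fail even with an exact model [17]. Tailored costs give nominal stability [18], [19] and work with EDMD models in experiments [20]. We are not aware of a proof of asymptotic stability for such schemes in the presence of learning errors.

This article removes both restrictions from the main theorem of [9].

1. For smooth vector fields, Theorem 2.4 bounds the multi-step error of a lifted bilinear predictor without invariance or reprojection. The bound is proportional to the state and to a gauge of the input, which can be much smaller than the input norm. The data are noise-free, short-time, i.i.d. samples from a cube containing the constraint set in its interior.
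2. Theorem 4.2 shows recursive feasibility, exponential stability, and a cost bound for any fixed horizon, given terminal conditions and sufficient accuracy. It contains the setting of [9].
3. Theorem 4.4 shows that the terminal conditions can be met exactly when the plant is robustly stabilizable within its structure class by a Hölder-bounded multi-step feedback (Definition 4.3).

If the linearization is stabilizable, our scheme is one-step MPC with quadratic costs. Otherwise, it applies a block of inputs between updates, and the estimate between updates is of Hölder type. The accuracy thresholds depend on the plant and the horizon, and we do not evaluate them.

The idea that periodically updated open-loop inputs can stabilize *driftless* systems despite model errors is due to Bennani and Rouchon [21] and Morin and Samson [22], the latter using Chen–Fliess expansions. We turn this mechanism into an error bound and a stage cost for arbitrary structure classes, and we prove the converse.

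Section II introduces the gauge and the surrogate, and Section III the MPC scheme. Section IV contains the closed-loop analysis and the construction of the terminal conditions. Examples follow in Section V and conclusions in Section VI.

**Notation:** We write $[a:b]=\mathbb Z\cap[a,b]$, $\oplus$ for the Minkowski sum, and $\mathcal B_\rho$ for the closed ball of radius $\rho$ about the origin. Further, $\|x\|_Q^2=x^\top Qx$, $\mathbf e_i$ is the $i$th unit vector, and $\mathbf e_0=0$. Given $r\in\mathbb N$, $\mathsf T\varphi$ is the Taylor polynomial of $\varphi$ at the origin of degree at most $r-1$. The constant $C$ may change from line to line.

## II. The Koopman operator and gauge-proportional error bounds

The unknown plant is
$$\dot x=g_0(x)+\sum_{i=1}^m g_i(x)u_i,\qquad g_0(0)=0,\tag{1}$$
with $g_i\in\mathcal C^\infty(\mathbb R^n,\mathbb R^n)$. Inputs are held constant on intervals of a fixed length $\Delta t>0$, which need not be small. The constraint sets $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ are compact neighborhoods of the origin.

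We suppose that solutions starting in $\mathbb X$ with a constant input from $\mathbb U$ remain in a known compact set during $[0,\Delta t]$. Choose a closed cube $\Omega$ and a smooth function $\chi$ that is supported in $\operatorname{int}\Omega$ and equals one on this set. For an input sequence $\mathfrak u=(\mathbf u_0,\mathbf u_1,\dots)$, let $x_j(x,\mathfrak u)$ be the state at time $j\Delta t$ of (1) with the fields $\chi g_i$. This trajectory always exists. It coincides with that of the plant as long as the sampled states and the inputs satisfy the constraints, which we will prove for the closed loop.

Fix a block length $p$ and a horizon $N$. A *block* is a tuple $\mathbf v=(\mathbf u_0,\dots,\mathbf u_{p-1})$. We set $F(x,\mathbf v)=x_p(x,\mathbf v)$ and $\|\mathbf v\|_R^2=\sum_j\|\mathbf u_j\|_R^2$ with $R\succ0$.

A one-step error bound of the form $\varepsilon(\|x\|+\|\mathbf u\|)$ is insufficient if the linearization of the surrogate is not stabilizable. Indeed, blending a $\mathcal C^1$ surrogate with its linearization on a small ball causes an arbitrarily small error of this form. The resulting system is linear and not stabilizable near the origin. We therefore need a finer measure of the input.

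**Definition 2.1 (Gauge).** Let $r\in\mathbb N$, and let $P_1,\dots,P_\nu$ be polynomials in $\mathbf v$ of degree less than $r$ with $P_i(0)=0$. We call
$$\sigma(\mathbf v)=\Big(\|\mathbf v\|_R^{2r}+\sum_{i=1}^\nu P_i(\mathbf v)^2\Big)^{1/2}$$
a *gauge of order $r$*. It is *compatible* with the plant if the components of $\mathsf TF(0,\cdot)$ lie in $\operatorname{span}\{P_i\}$.

A *structure class* is an affine space $\mathcal G$ of tuples $g'=(g'_0,\dots,g'_m)$ of smooth vector fields with $g_0'(0)=0$. Their block maps $F^{g'}$ are defined near the origin. We call $\sigma$ a *gauge of $\mathcal G$* if $\operatorname{span}\{P_i\}$ equals the span of the components of all $\mathsf TF^{g'}(0,\cdot)$, $g'\in\mathcal G$.

A gauge of $\mathcal G$ exists for all $p,r$, and it is compatible with every plant in $\mathcal G$. For $p=r=1$, it is $\|\mathbf u\|_R$. For the class of driftless systems and $r=2$, one may take
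$$\sigma(\mathbf v)^2=\|\mathbf v\|_R^4+\|\mathbf u_0+\dots+\mathbf u_{p-1}\|^2.\tag{2}$$

For a sequence $\mathfrak u=(\mathbf v_0,\dots,\mathbf v_{N-1})$ of blocks, let $\Sigma(\mathfrak u)=\sum_k\sigma(\mathbf v_k)$. Let $\mathcal I$ be the finite-dimensional space spanned by the polynomials $\mathsf T(\mathfrak u^\alpha P_i(\mathbf v_k))$, where $\mathfrak u^\alpha$ ranges over all monomials.

**Lemma 2.2.**

(a) If $\sigma$ is compatible, the components of $\mathsf Tx_{kp}(0,\cdot)$ lie in $\mathcal I$ for $k\in[0:N]$.

(b) Let $Z$ be a product of compact convex neighborhoods of the origin in $\mathbb R^n$ and $\mathbb R^{mpN}$. There is a constant $C$ such that every $e\in\mathcal C^r(Z)$ with $\mathsf Te(0,\cdot)\in\mathcal I$ satisfies
$$|e(x,\mathfrak u)|\le C\|e\|_{\mathcal C^r(Z)}\big(\|x\|+\Sigma(\mathfrak u)\big)\quad\text{on }Z.$$

*Proof.* (a) Near the origin, $F(x,\mathbf v)=F(0,\mathbf v)+H(x,\mathbf v)x$ with a smooth matrix $H$. Hence,
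$$x_{(k+1)p}=F(0,\mathbf v_k)+H(x_{kp},\mathbf v_k)x_{kp}.$$
The space $\mathcal I$ is closed under multiplication by a smooth function followed by $\mathsf T$. The claim follows by induction from $x_0=0$.

(b) We have $\|\mathfrak u\|^r\le C\Sigma(\mathfrak u)$. Each spanning element of $\mathcal I$ differs from $\mathfrak u^\alpha P_i(\mathbf v_k)$ by $O(\|\mathfrak u\|^r)$, so it is bounded by $C\Sigma$ on $Z$. Expanding in a basis of such elements gives $|\mathsf Te(0,\cdot)|\le C\|e\|_{\mathcal C^r}\Sigma$. By the mean value theorem and Taylor's theorem, $e(x,\mathfrak u)$ differs from this polynomial by at most $C\|e\|_{\mathcal C^r}(\|x\|+\|\mathfrak u\|^r)$. ∎

**Definition 2.3 (Accuracy).** A *predictor* consists of continuous maps $\bar x_j:\mathbb X\times\mathbb U^{pN}\to\mathbb R^n$, $j\in[0:pN]$, with $\bar x_0(x,\mathfrak u)=x$. It is *$\varepsilon$-accurate* if, on $\mathbb X\times\mathbb U^{pN}$,
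$$\|\bar x_j-x_j\|\le\varepsilon,\qquad\|\bar x_{kp}-x_{kp}\|\le\varepsilon\big(\|x\|+\Sigma(\mathfrak u)\big)\tag{3}$$
holds for all $j\in[1:pN]$ and $k\in[1:N]$.

We now construct such a predictor. The Koopman generator for a constant input $\mathbf u$ is
$$D(\mathbf u)=D_0+\sum_{i=1}^m u_iD_i,\qquad D_i\varphi=\chi g_i\cdot\nabla\varphi.$$
The Koopman operator $e^{tD(\mathbf u)}$ composes an observable with the flow.

Let $\mathbb V$ be the space of polynomials of degree at most $K\ge1$ in each variable. Let $\Phi$ be the vector of its monomials, and let $E$ be the matrix with $E\Phi(x)=x$. For each $i\in[0:m]$, draw $d$ points $\xi_l$ independently and uniformly from $\Omega$. Let $\xi_l^+$ be the state reached by the plant (1) from $\xi_l$ after time $h>0$ under the input $\mathbf e_i$. Solve
$$M_i=\operatorname*{argmin}_M\sum_{l=1}^d\|y_l-M\Phi(\xi_l)\|^2,\qquad y_l=\chi(\xi_l)\frac{\Phi(\xi_l^+)-\Phi(\xi_l)}h,$$
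where $y_l=0$ if $\chi(\xi_l)=0$. Apart from the weight $\chi$, this is the generator approach of [4]. With $L(\mathbf u)=M_0+\sum_{i=1}^m u_i(M_i-M_0)$, the lifted prediction is
$$\tilde x_j(x,\mathfrak u)=E\,e^{\Delta tL(\mathbf u_{j-1})}\cdots e^{\Delta tL(\mathbf u_0)}\Phi(x).$$

Finally, we remove the low-order terms that Lemma 2.2(a) rules out for the plant. Fix a linear projection $\Lambda$ with kernel $\mathcal I$ on the polynomials in $\mathfrak u$ of degree less than $r$. Set
$$\bar x_{kp}(x,\mathfrak u)=\tilde x_{kp}(x,\mathfrak u)-\big(\Lambda\mathsf T\tilde x_{kp}(0,\cdot)\big)(\mathfrak u),\tag{4}$$
and $\bar x_j=\tilde x_j$ for all other $j$. The correction is computed offline. For $r=1$, it is the constant $\tilde x_{kp}(0,0)$.

**Theorem 2.4.** Let $\sigma$ be compatible with the plant. There are an exponent $b=b(n,r)$ and, for every $s\in\mathbb N$, a constant $C_s$ independent of $K,h,d,\delta$ with the following property. If $\delta\in(0,1)$ and
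$$C_s\Big(K^{-s}+K^b\big(h+(\delta d)^{-1/2}\big)\Big)\le\varepsilon\le1,\tag{5}$$
then the predictor (4) is $\varepsilon$-accurate with probability at least $1-\delta$.

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathbb V$ in $L^2(\Omega)$ with normalized Lebesgue measure. We use the following estimates from [23], valid for integers $0\le k\le s$, $\psi\in\mathbb V$, and $\varphi\in H^s(\Omega)$:
$$\|\psi\|_{H^k}\le CK^{2k}\|\psi\|_{L^2},\qquad\|\varphi-\Pi\varphi\|_{H^k}\le CK^{2k-s}\|\varphi\|_{H^s}.\tag{6}$$
We also use the embedding $H^{n+k}(\Omega)\subset\mathcal C^k(\Omega)$. Define the learned operators $\widehat D(\mathbf u)=\widehat D_0+\sum_i u_i\widehat D_i$ on $\mathbb V$ by $\widehat D(\mathbf u)(a^\top\Phi)=a^\top L(\mathbf u)\Phi$.

*Step 1: Regression.* If the empirical Gram matrices are invertible, these operators do not depend on the basis. We may thus replace $\Phi$ by the vector $\phi$ of an orthonormal basis. Write $\operatorname{poly}(K)$ for any bound $CK^{b_0}$ with $b_0$ depending only on $n$. By (6) and $\dim\mathbb V=(K+1)^n$, we have $\|\phi\|_{\mathcal C^2}\le\operatorname{poly}(K)$.

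For small $h$, trajectories starting in $\operatorname{supp}\chi$ remain in $\Omega$ during $[0,h]$. Taylor's theorem gives
$$\|y_l-D(\mathbf e_i)\phi(\xi_l)\|\le h\operatorname{poly}(K).$$
The empirical means of $\phi\phi^\top$ and $(D(\mathbf e_i)\phi)\phi^\top$ have as expectations the identity and the matrix of $\Pi D(\mathbf e_i)|_{\mathbb V}$, respectively. Apply Chebyshev's inequality in the Frobenius norm and a union bound. With probability at least $1-\delta$, all $2(m+1)$ means are within $\operatorname{poly}(K)(\delta d)^{-1/2}$ of their expectations.

For sufficiently large $b$ and $C_s$, condition (5) makes $h$ small enough and this deviation at most $1/2$. The inverse Gram matrices then have norm at most $2$, and the normal equations yield
$$\|\widehat D_i-\Pi D_i|_{\mathbb V}\|_{L^2\to L^2}\le\eta:=\operatorname{poly}(K)\big(h+(\delta d)^{-1/2}\big).$$
Enlarging $b$ and $C_s$ ensures $\eta\le1$. We work on this event from now on.

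*Step 2: Stability and consistency.* This is the classical energy argument for Galerkin methods. Let $\mathbf u$ range over a closed ball $\mathbb B\supseteq\mathbb U$, and let $t\in[0,\Delta t]$. Since $\chi$ vanishes near $\partial\Omega$, integration by parts gives, for $\psi\in\mathbb V$,
$$\langle\Pi D_i\psi,\psi\rangle=-\tfrac12\langle\operatorname{div}(\chi g_i)\psi,\psi\rangle.$$
Hence, $\langle\widehat D(\mathbf u)\psi,\psi\rangle\le C\|\psi\|_{L^2}^2$ with $C$ independent of $K$. Together with (6), this shows
$$\|e^{t\widehat D(\mathbf u)}\|_{L^2\to L^2}\le C,\qquad\|\widehat D_i\|_{L^2\to L^2}\le CK^2.\tag{7}$$

Let $(\mathcal A,\widehat{\mathcal A})$ be a generator pair $(D_i,\widehat D_i)$ or a propagator pair $(e^{tD(\mathbf u)},e^{t\widehat D(\mathbf u)})$. For smooth $\varphi$ and $s\ge1$,
$$\|(\widehat{\mathcal A}\Pi-\Pi\mathcal A)\varphi\|_{L^2}\le C(\eta+K^{2-s})\|\varphi\|_{H^s}.\tag{8}$$
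For generators, this follows from (6) and
$$\widehat D_i\Pi-\Pi D_i=(\widehat D_i-\Pi D_i)\Pi+\Pi D_i(\Pi-I).$$
For propagators, it follows from the generator case, (7), and the identity
$$e^{t\widehat D(\mathbf u)}\Pi-\Pi e^{tD(\mathbf u)}=\int_0^te^{(t-\tau)\widehat D(\mathbf u)}\big(\widehat D(\mathbf u)\Pi-\Pi D(\mathbf u)\big)e^{\tau D(\mathbf u)}\,\mathrm d\tau.$$
Here, $e^{\tau D(\mathbf u)}$ is uniformly bounded on $H^s(\Omega)$, because the flow is smooth in $(\tau,x,\mathbf u)$ and maps $\Omega$ diffeomorphically onto itself.

*Step 3: Multi-step predictions and their derivatives.* For a coordinate function $\pi\in\mathbb V$, the corresponding component of $x_j(\cdot,\mathfrak u)$ is
$$e^{\Delta tD(\mathbf u_0)}\cdots e^{\Delta tD(\mathbf u_{j-1})}\pi.$$
That of $\tilde x_j(\cdot,\mathfrak u)$ is the same expression with $\widehat D$. The formula
$$\partial_{u_i}e^{tD(\mathbf u)}=\int_0^te^{\tau D(\mathbf u)}D_i\,e^{(t-\tau)D(\mathbf u)}\,\mathrm d\tau$$
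holds on smooth functions, and also for $\widehat D$ on $\mathbb V$. Thus, every $\mathfrak u$-derivative of order at most $r$ is a finite sum of integrals, over bounded domains, of products $\mathcal A_1\cdots\mathcal A_l\pi$. These have at most $r$ generators and $pN+r$ propagators. The derivative of $\tilde x_j$ has the same form with hats.

For each product,
$$\widehat{\mathcal A}_1\cdots\widehat{\mathcal A}_l\pi-\Pi\mathcal A_1\cdots\mathcal A_l\pi=\sum_{i=1}^l\widehat{\mathcal A}_1\cdots\widehat{\mathcal A}_{i-1}(\widehat{\mathcal A}_i\Pi-\Pi\mathcal A_i)\mathcal A_{i+1}\cdots\mathcal A_l\pi.$$
The products without hats, applied to $\pi$, are bounded in every $H^s$ independently of $K$. By (7) and (8), the left-hand side has $L^2$-norm at most $CK^{2r}(\eta+K^{2-s})$. It belongs to $\mathbb V$. Using both estimates in (6) with $k=n+r\le s$, we obtain
$$\|\tilde x_j-x_j\|_{\mathcal C^r(\Omega\times\mathbb B^{pN})}\le CK^{2n+4r}(\eta+K^{2-s}).\tag{9}$$

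*Step 4: The correction.* Lemma 2.2(a) gives $\Lambda\mathsf Tx_{kp}(0,\cdot)=0$. With $\tilde e=\tilde x_{kp}-x_{kp}$, the error of (4) is therefore $e=\tilde e-\Lambda\mathsf T\tilde e(0,\cdot)$. It satisfies $\|e\|_{\mathcal C^r}\le C\|\tilde e\|_{\mathcal C^r}$. Moreover, the components of $\mathsf Te(0,\cdot)=(I-\Lambda)\mathsf T\tilde e(0,\cdot)$ lie in $\mathcal I$. Now (3) follows from Lemma 2.2(b) and (9), with $s$ replaced by $s+2n+4r+2$. ∎

Choosing $K$ of order $\varepsilon^{-1/s}$ with large $s$ shows that, for every $\zeta>0$, a step $h$ of order $\varepsilon^{1+\zeta}$ and $d=O(\delta^{-1}\varepsilon^{-2-\zeta})$ samples suffice. Up to $\zeta$, this is the sampling rate used in [9] under invariance.

**Remark 2.5 (The setting of [9]).** Let $p=r=1$ and omit the cutoff. For an invariant dictionary, $\Phi(x_1(x,\mathbf u))=\mathcal K_{\mathbf u}\Phi(x)$ holds with matrices $\mathcal K_{\mathbf u}$. Suppose that the observables are linearly independent on $\mathbb X$ and that the SafEDMD matrices $K_{\mathbf u}$ satisfy the proportional bound of [9],
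$$\|(\mathcal K_{\mathbf u}-K_{\mathbf u})\Phi(x)\|\le\varepsilon\big(\|\Phi(x)-\Phi(0)\|+\|\mathbf u\|\big)\quad\text{on }\mathbb X\times\mathbb U,$$
with $\varepsilon\le1$. Then $\|\mathcal K_{\mathbf u}-K_{\mathbf u}\|\le C\varepsilon$ and $\|(\mathcal K_{\mathbf u}-K_{\mathbf u})\Phi(0)\|\le\varepsilon\|\mathbf u\|$. Each one-step residual along the true trajectory is thus at most $C\varepsilon(\|x\|+\Sigma(\mathfrak u))$. Telescoping shows that the predictor of [9] is $C\varepsilon$-accurate. Theorem 4.2 below uses only $\mathcal C^1$ regularity and applies to this predictor as well.

## III. EDMD-based block MPC with terminal conditions

With $Q\succ0$, we use the stage cost
$$\ell(x,\mathbf v)=\|x\|_Q^2+\sigma(\mathbf v)^2.$$
The terminal cost is $V_f(x)=\|\Psi(x)\|^2$, where $\Psi$ is locally Lipschitz and $\Psi(0)=0$. The terminal region is $\mathbb X_f=\{x\in\mathbb R^n:V_f(x)\le c\}\subseteq\mathbb X$ with $c>0$. This includes the quadratic forms in the lifted state used in [9]. As in robust MPC [24], the constraints are tightened along the horizon.

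**Definition 3.1 (Admissibility).** Let $\rho_j=(2\lceil j/p\rceil-1)\varepsilon$. A sequence $\mathfrak u\in\mathbb U^{pN}$ is *admissible* for $x\in\mathbb X$, written $\mathfrak u\in\widehat{\mathcal U}_N(x)$, if
$$\bar x_j(x,\mathfrak u)\oplus\mathcal B_{\rho_j}\subseteq\mathbb X\ \ \text{for }j\in[1:pN],\qquad\bar x_{pN}(x,\mathfrak u)\oplus\mathcal B_{\rho_{pN}}\subseteq\mathbb X_f.$$
The state $x$ is *feasible* if $\widehat{\mathcal U}_N(x)\ne\emptyset$.

**Algorithm 3.2 (MPC with horizon $N$ and block length $p$).** At each time $kp\Delta t$, $k\in\mathbb N_0$:

1) Measure the state $z_k$.
2) Compute a global minimizer $\mathfrak u^\star\in\widehat{\mathcal U}_N(z_k)$ of
$$\bar J_N(z_k,\mathfrak u)=\sum_{l=0}^{N-1}\ell\big(\bar x_{lp}(z_k,\mathfrak u),\mathbf v_l\big)+V_f\big(\bar x_{pN}(z_k,\mathfrak u)\big).$$
3) Apply the first block of $\mathfrak u^\star$, denoted by $\mathbf w_k$.

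A minimizer exists at every feasible state, since $\widehat{\mathcal U}_N(x)$ is compact and $\bar J_N$ is continuous. We write $J_N$ for the same cost evaluated along the true states $x_{lp}$.

**Definition 3.3 (Exponential stability of order $r$).** The origin is *exponentially stable of order $r$* on a set of initial states if there are $C>0$ and $\lambda\in(0,1)$ such that all closed-loop solutions from this set satisfy
$$\|z_k\|\le C\lambda^k\|z_0\|,\qquad\|x(t)\|+\|u(t)\|\le C\big(\lambda^k\|z_0\|\big)^{1/r}\tag{10}$$
for $k\in\mathbb N_0$ and $t\in[kp\Delta t,(k+1)p\Delta t)$.

For $r=1$, this is ordinary exponential stability. For every $r$, it implies asymptotic stability in continuous time with an exponential rate of convergence.

## IV. Closed-loop guarantees and construction of the terminal conditions

The analysis rests on the following assumption, which is characterized in Subsection IV-B. For $p=r=1$, it is the terminal condition of [9] without the continuity requirement. The map $\mu$ is used only in the proofs and need not be known.

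**Assumption 4.1 (Terminal conditions).** There are a compact set $\mathbb X_0\subset\operatorname{int}\mathbb X$ and a map $\mu:\mathbb X_f\to\mathbb U^p$ such that every $x\in\mathbb X_f$ satisfies $x_j(x,\mu(x))\in\mathbb X_0$ for $j\in[1:p-1]$ and
$$V_f(F(x,\mu(x)))\le V_f(x)-\ell(x,\mu(x)).\tag{11}$$

### A. MPC closed-loop analysis

For $p=r=1$ and predictors obtained by iterating a state-space model, a counterpart of parts (i) and (ii) below is [10, Thm. 1]. A lifted predictor does not arise in this way, so we compare successive predictions through the true trajectory. The last step uses relaxed dynamic programming [25].

**Theorem 4.2.** Let Assumption 4.1 hold and fix $N\in\mathbb N$. There is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$ and every $\varepsilon$-accurate predictor, Algorithm 3.2 has the following properties.

(i) If $z_0$ is feasible, every $z_k$ is feasible and the state lies in $\mathbb X$ at all sampling instants.

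(ii) The origin is exponentially stable of order $r$ on the set of feasible states.

(iii) For all $\mathfrak u\in\widehat{\mathcal U}_N(z_0)$,
$$\sum_{k=0}^\infty\ell(z_k,\mathbf w_k)\le(1+C\varepsilon)J_N(z_0,\mathfrak u).$$

The constants in (ii) and (iii) depend neither on $\varepsilon$ nor on the predictor.

*Proof.* Let $q$ be the smallest eigenvalue of $Q$. Take a ball containing $x_j(x,\mathfrak u)\oplus\mathcal B_1$ for all $x\in\mathbb X$, $\mathfrak u\in\mathbb U^{pN}$, and $j\in[0:pN]$. Let $L_\Psi>\sqrt q$ be a Lipschitz constant of $\Psi$ on it. By (11),
$$V_f(F(x,\mu(x)))\le\beta V_f(x)\quad\text{on }\mathbb X_f,\qquad\beta=1-q/L_\Psi^2.\tag{12}$$
The compact set $\mathbb X_1=\{V_f\le\beta c\}$ lies in $\operatorname{int}\mathbb X_f$. Choose $\rho>0$ with $\mathbb X_1\oplus\mathcal B_\rho\subseteq\mathbb X_f$ and $\mathbb X_0\oplus\mathcal B_\rho\subseteq\mathbb X$. Let $\varepsilon_0\le\min\{1,\rho/(2N)\}$.

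*Recursive feasibility.* By the first bound in (3), a sequence is admissible if its true trajectory satisfies
$$x_j\oplus\mathcal B_{\rho_j+\varepsilon}\subseteq\mathbb X\ \ \text{for }j\in[1:pN],\qquad x_{pN}\in\mathbb X_1.\tag{13}$$
Conversely, the true trajectory of an admissible sequence satisfies $x_j\oplus\mathcal B_{\rho_j-\varepsilon}\subseteq\mathbb X$ and $x_{pN}\in\mathbb X_f$. In particular, the applied block respects the state constraints.

Let $\mathfrak u^\star$ be the minimizer at $z_k$. Delete its first block and append $\mu(x_{pN}(z_k,\mathfrak u^\star))$ to obtain $\mathfrak u^+$. For $j\in[1:p(N-1)]$, we have
$$x_j(z_{k+1},\mathfrak u^+)=x_{j+p}(z_k,\mathfrak u^\star),\qquad\rho_j+\varepsilon=\rho_{j+p}-\varepsilon.$$
The remaining states lie in $\mathbb X_0$, except for the last one, which lies in $\mathbb X_1$. Since $\rho_j+\varepsilon\le\rho$, condition (13) holds. This proves (i). Inequality (11) also gives
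$$J_N(z_{k+1},\mathfrak u^+)\le J_N(z_k,\mathfrak u^\star)-\ell(z_k,\mathbf w_k).\tag{14}$$

*Relative error of the cost.* The number $\sqrt{J_N}$ is the Euclidean norm of the vector formed by all $Q^{1/2}x_{lp}$ and $\sigma(\mathbf v_l)$, $l<N$, and $\Psi(x_{pN})$. The same holds for $\sqrt{\bar J_N}$ with the predicted states. The second bound in (3) and the Cauchy–Schwarz inequality yield
$$\big|\sqrt{\bar J_N}-\sqrt{J_N}\big|\le\varepsilon\sqrt{N\|Q\|+L_\Psi^2}\,\big(\|x\|+\Sigma(\mathfrak u)\big)\le a\varepsilon\sqrt{J_N},$$
where $a^2=(N\|Q\|+L_\Psi^2)(N+1/q)$. For $a\varepsilon<1$, every minimizer $\mathfrak u^\star$ at a feasible state $x$ thus satisfies
$$J_N(x,\mathfrak u^\star)\le\theta J_N(x,\mathfrak u)\quad\forall\,\mathfrak u\in\widehat{\mathcal U}_N(x),\qquad\theta=\Big(\frac{1+a\varepsilon}{1-a\varepsilon}\Big)^2.\tag{15}$$
Reduce $\varepsilon_0$ so that $a\varepsilon_0<1$ and $\theta\le2$.

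*Upper bound.* For $x\in\mathbb X_f$, applying $\mu$ for $N$ blocks satisfies (13) and has true cost at most $V_f(x)$. Hence, $J_N(x,\mathfrak u^\star)\le2L_\Psi^2\|x\|^2$. On $\mathbb X\setminus\mathbb X_f$, the norm $\|x\|$ is bounded away from zero and $J_N$ is bounded. There is thus $\Gamma\ge1$, independent of $\varepsilon$ and the predictor, with
$$J_N(x,\mathfrak u^\star)\le\Gamma q\|x\|^2\quad\text{for all feasible }x.$$

*Decrease.* Let $W_k$ be the true cost of the minimizer at $z_k$, and let $\ell_k=\ell(z_k,\mathbf w_k)$. Then
$$q\|z_k\|^2\le\ell_k\le W_k\le\Gamma q\|z_k\|^2.$$
By (14) and (15),
$$W_{k+1}\le\theta(W_k-\ell_k)\le W_k-\alpha\ell_k,\qquad\alpha=1-(\theta-1)\Gamma.$$
Reduce $\varepsilon_0$ so that $\alpha\ge1/2$. Summation gives $\sum_k\ell_k\le W_0/\alpha$. Part (iii) follows from (15) and $\theta/\alpha=1+O(\varepsilon)$.

Moreover, $W_k\le\lambda^{2k}W_0$ with $\lambda^2=1-1/(2\Gamma)$. Therefore,
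$$\|z_k\|+\|\mathbf w_k\|_R^r\le C\lambda^k\|z_0\|.$$
Since $g_0(0)=0$, Gronwall's inequality gives $\|x(t)\|\le C(\|z_k\|+\|\mathbf w_k\|)$ during the $k$th block. As $\mathbb X$ is bounded, (10) follows. ∎

### B. Construction of the terminal conditions

A simple sufficient condition for Assumption 4.1 is that some map $\mu$ satisfies, near the origin,
$$\|F(x,\mu(x))\|\le\tfrac12\|x\|,\qquad\sigma(\mu(x))\le C_\mu\|x\|.\tag{16}$$
Indeed, (11) then holds for $V_f(x)=\gamma\|x\|^2$ with any $\gamma\ge\frac43(\|Q\|+C_\mu^2)$. The inputs and intermediate states are $O(\|x\|^{1/r})$, so every sufficiently small ball can serve as $\mathbb X_f$. The design only requires a large weight and a small radius.

We now show that the gauge excludes no plant that can be stabilized robustly in the following sense.

**Definition 4.3 (Robust stabilizability).** The plant $g\in\mathcal G$ is *robustly stabilizable in $\mathcal G$* if there are a block length, an integer $r\ge1$, and a block-valued map $\kappa$ defined near the origin such that:

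- $\kappa(x)=O(\|x\|^{1/r})$;
- for each $g'\in\mathcal G$ and all sufficiently small $|\tau|$, the origin is locally exponentially stable for $x^+=F^{g+\tau(g'-g)}(x,\kappa(x))$.

The feedback $\kappa$ may be discontinuous and may use full knowledge of $g$. No uniformity in $g'$ or $\tau$ is required.

**Theorem 4.4.** For a plant $g$ in a structure class $\mathcal G$, the following statements are equivalent.

(a) The plant is robustly stabilizable in $\mathcal G$.

(b) For some $p,r$, condition (16) can be met with a gauge of $\mathcal G$.

(c) For some $p,r,V_f,\mathbb X_f$, Assumption 4.1 holds with a gauge of $\mathcal G$.

*Proof.* The implication (b)⇒(c) was shown above. Write $g_\tau=g+\tau(g'-g)$.

(a)⇒(b). Let $\kappa$ have block length $p_0$ and exponent $1/r$. Let $\sigma_0$ be a gauge of $\mathcal G$ for $(p_0,r)$, and let $F_0$ denote block maps of length $p_0$. We first prove
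$$\sigma_0(\kappa(x))=O(\|x\|).\tag{17}$$

Let $\mathcal G_\kappa\subseteq\mathcal G$ be the set of plants that $\kappa$ locally exponentially stabilizes. For $\tilde g\in\mathcal G_\kappa$, we have $F_0^{\tilde g}(x,\kappa(x))=O(\|x\|)$. Lipschitz continuity in the state gives $F_0^{\tilde g}(0,\kappa(x))=O(\|x\|)$. The Taylor remainder is $O(\|\kappa(x)\|^r)=O(\|x\|)$. Hence,
$$\big(\mathsf TF_0^{\tilde g}(0,\cdot)\big)(\kappa(x))=O(\|x\|).\tag{18}$$

We claim that the components of these Taylor polynomials, for $\tilde g\in\mathcal G_\kappa$, already span the polynomials in $\sigma_0$. Consider a linear functional that annihilates all these components, and fix $g'\in\mathcal G$. The coefficients of $\mathsf TF_0^{g_\tau}(0,\cdot)$ are obtained by solving the variational equations along the zero trajectory, one order after another. At each order, the equation is linear, with a system matrix affine in $\tau$ and a forcing polynomial in $\tau$ and the lower-order solutions. By induction, the coefficients are entire functions of $\tau$.

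The functional annihilates the components of $\mathsf TF_0^{g_\tau}(0,\cdot)$ for small $|\tau|$, and therefore also for $\tau=1$. Since $g'$ was arbitrary, the claim follows. Every polynomial in $\sigma_0$ is thus a finite linear combination of components satisfying (18). This proves (17).

Next, let $\xi_0=x$ and $\xi_{k+1}=F_0^g(\xi_k,\kappa(\xi_k))$. By exponential stability, there is $l\in\mathbb N$ with $\|\xi_l\|\le\|x\|/2$ for all small $x$. Set
$$p=lp_0,\qquad\mu(x)=(\kappa(\xi_0),\dots,\kappa(\xi_{l-1})),$$
and let $\sigma$ be a gauge of $\mathcal G$ for $(p,r)$. The proof of Lemma 2.2(a) is local, so it applies to every member of $\mathcal G$ with the gauge $\sigma_0$ and horizon $l$. The polynomials in $\sigma$ therefore lie in the corresponding space $\mathcal I$. Lemma 2.2(b) and (17) give
$$\sigma(\mu(x))\le C\sum_{k<l}\sigma_0(\kappa(\xi_k))=O(\|x\|),$$
which establishes (16).

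(c)⇒(a). Take $\kappa=\mu$. By (11), on $\mathbb X_f$,
$$\|\mu(x)\|_R^r\le\sigma(\mu(x))\le L_\Psi\|x\|,\qquad q\|x\|^2\le V_f(x)\le L_\Psi^2\|x\|^2.$$
For fixed $g'$, the difference $e=F^{g_\tau}-F^g$ has $\mathcal C^r$-norm $O(|\tau|)$ on a fixed neighborhood of the origin. The components of $\mathsf Te(0,\cdot)$ lie in $\operatorname{span}\{P_i\}$. Lemma 2.2(b) with $N=1$ yields $\|e(x,\mu(x))\|\le C|\tau|\|x\|$ for small $x$. With (12), we obtain
$$\sqrt{V_f(F^{g_\tau}(x,\mu(x)))}\le\big(\sqrt\beta+C|\tau|\big)\sqrt{V_f(x)}.$$
For small $|\tau|$, this gives local exponential stability. ∎

To combine the results, let $\mathbb X_\infty$ be the set of $x\in\mathbb X$ for which some input sequence in $\mathbb U$ gives $x_j\to0$ and $x_j\in\operatorname{int}\mathbb X$ for all $j\ge1$.

**Corollary 4.5.** Let Assumption 4.1 hold with a compatible gauge. By Theorem 4.4, this can be arranged whenever the plant is robustly stabilizable in its structure class. Let $\mathbb A\subseteq\mathbb X_\infty$ be compact.

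For every sufficiently large $N$, there is $\varepsilon_1>0$ with the following property. If $\varepsilon\le\varepsilon_1$ and $K,h,d,\delta$ satisfy (5), then, with probability at least $1-\delta$, all states in $\mathbb A$ are feasible and Algorithm 3.2 with the predictor (4) has properties (i)–(iii) of Theorem 4.2.

*Proof.* In view of Theorems 2.4 and 4.2, only feasibility remains. Each $x\in\mathbb A$ is steered into $\operatorname{int}\mathbb X_f$ by finitely many blocks, with $x_j\in\operatorname{int}\mathbb X$ for $j\ge1$. The same blocks work on a compact neighborhood of $x$, and finitely many such neighborhoods cover $\mathbb A$.

Let $N$ exceed the number of blocks in each of these sequences, and prolong them using $\mu$. All states $x_j$, $j\ge1$, then lie in one compact subset of $\operatorname{int}\mathbb X$, and $x_{pN}\in\mathbb X_1$. Thus, (13) holds for small $\varepsilon$. ∎

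## V. Examples

We verify the hypotheses of Corollary 4.5 analytically for four types of plants. The first result shows that structural knowledge is necessary to go beyond the linearization within Definition 4.3.

**Proposition 5.1 (No structure).** Let $\mathcal G$ contain all plants (1). A plant is robustly stabilizable in $\mathcal G$ if and only if the linearization $(A,B)$ of its one-step map at the origin is stabilizable. In that case, one can take $p=r=1$.

*Proof.* If $(A,B)$ is stabilizable, choose $K_f$ and $P\succ0$ with
$$(A+BK_f)^\top P(A+BK_f)-P+Q+K_f^\top RK_f\prec0.$$
As in [2], $V_f=\|\cdot\|_P^2$ and $\mu(x)=K_fx$ satisfy Assumption 4.1 for small $c$, since the nonlinear terms contribute $o(\|x\|^2)$ to (11).

Conversely, let Assumption 4.1 hold with a gauge of $\mathcal G$. If $r\ge2$, the linear plants $\dot x=ax+Hu$ show that $\operatorname{span}\{P_i\}$ contains the components of $\sum_je^{a\Delta t(p-1-j)}\mathbf u_j$ for all $a\in\mathbb R$. By the Vandermonde determinant, it contains all linear forms. Hence, $\|\mathbf v\|\le C\sigma(\mathbf v)$, which also holds for $r=1$.

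The terminal controller therefore generates trajectories with
$$\sum_{j=0}^\infty\big(\|x_j\|^2+\|\mathbf u_j\|^2\big)\le C\|x\|^2.$$
Take $x=\tau\xi$, divide the trajectory by $\tau$, and let $\tau\to0$ along a diagonal subsequence. The limit is a square-summable trajectory of the linearization starting at $\xi$. Since $\xi$ is arbitrary, $(A,B)$ is stabilizable. ∎

For driftless plants, an explicit gauge comes from iterated integrals. These have been used in predictive control as model features [26] and in path-following costs [27]. For a word $w=w_1\cdots w_k$ over $[1:m]$ and an input $u$ on $[0,T]$, let
$$S_w(u)=\int_{0<t_1<\dots<t_k<T}u_{w_1}(t_1)\cdots u_{w_k}(t_k)\,\mathrm dt.$$
For a block, $S_w$ is a homogeneous polynomial of degree $|w|=k$.

We use two classical facts. First, the formal series $S=1+\sum_wS_w\,w$ is multiplicative under concatenation and invariant under reparametrization of the path $\int u$. Reversing time and changing the sign of the input inverts $S$ [28]. Second, if $g_0=0$, the end point of the trajectory from $x$ is
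$$x+\sum_{1\le|w|\le k}S_w(u)\,(D_{w_1}\cdots D_{w_{|w|}}\mathrm{id})(x)+O(\|u\|_\infty^{k+1}),\tag{19}$$
uniformly for $x$ near the origin and fixed $T$ [29].

**Proposition 5.2 (Driftless plants).** Let $g_0=0$, and let the Lie brackets of $g_1,\dots,g_m$ of length at most $r$ span $\mathbb R^n$ at the origin. For $p\ge n(3\cdot2^{r-1}-2)$, the gauge
$$\sigma(\mathbf v)^2=\|\mathbf v\|_R^{2r}+\sum_{1\le|w|<r}S_w(\mathbf v)^2\tag{20}$$
is compatible, and (16) can be met. If, in addition, $\operatorname{int}\mathbb X$ is connected and the brackets span $\mathbb R^n$ at each of its points, then $\operatorname{int}\mathbb X\subseteq\mathbb X_\infty$.

*Proof.* Compatibility follows from (19). For (16), we use the commutator inputs from the proof of the Chow–Rashevskii theorem [30], in the spirit of [22].

Let $\mathfrak c_i(\tau)$ be the single input $\tau\mathbf e_i/\Delta t$. For a right-nested formal bracket $\mathsf b=[i,\mathsf b']$, let $\mathfrak c_{\mathsf b}$ be the concatenation of $\mathfrak c_i$, $\mathfrak c_{\mathsf b'}$, and their two inverses, in this order. If $\mathsf b$ has length $k$, this sequence has $3\cdot2^{k-1}-2$ entries. For series $S_1=1+Y_1$ and $S_2=1+Y_2$, we have
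$$S_1S_2S_1^{-1}S_2^{-1}=1+(Y_1Y_2-Y_2Y_1)S_1^{-1}S_2^{-1}.$$
By induction, $S(\mathfrak c_{\mathsf b}(\tau))=1+\tau^k\mathsf b+\cdots$, where each omitted coefficient belongs to a word $w$ with $|w|>k$ and is $O(\tau^{|w|})$.

Given a small $a\in\mathbb R$, take $\tau=|a|^{1/k}$ and use $\mathfrak c_{\mathsf b}(\tau)$ if $a\ge0$ and its inverse otherwise. Each $S_w$ is then $O(|a|)$. By (19), this sequence moves a point $y$ near the origin to
$$y+a\,g_{\mathsf b}(y)+O(|a|^{1+1/k}),$$
where $g_{\mathsf b}$ is the corresponding bracket of vector fields.

By the Jacobi identity, there are right-nested brackets $\mathsf b_1,\dots,\mathsf b_n$ of length at most $r$ whose values at the origin form a basis. Solve $\sum_ia_ig_{\mathsf b_i}(0)=-x$. Concatenate the $n$ corresponding sequences and pad with zeros to obtain $\mu(x)$. Since $a_i=O(\|x\|)$, the state is $O(\|x\|)$ after each of the $n$ sequences. Using multiplicativity of $S$, we conclude
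$$F(x,\mu(x))=O(\|x\|^{1+1/r}),\quad\|\mu(x)\|^r=O(\|x\|),\quad S_w(\mu(x))=O(\|x\|).\tag{21}$$
This implies (16).

For the last assertion, the Chow–Rashevskii theorem joins each point of $\operatorname{int}\mathbb X$ to the origin by finitely many arcs of the fields $\pm g_i$ within $\operatorname{int}\mathbb X$. Each arc can be traced in finitely many sampling steps with a small constant input. ∎

The cost (20) requires only an upper bound $r$ on the degree of nonholonomy. In contrast to the designs in [18]–[20], it uses neither privileged coordinates nor a homogeneous approximation. For the unicycle, $r=2$, and (20) is equivalent to (2).

**Proposition 5.3 (Acceleration inputs).** Consider $x=(y,\omega)$ with
$$\dot y=G(y)\omega,\qquad\dot\omega=Hu,$$
where $G$ and the invertible matrix $H$ are unknown. Let the columns of $G$ satisfy the bracket condition of Proposition 5.2 with some $r\ge2$, and let $p_0$ be a block length allowed there. For $p=2p_0+1$, form the gauge from the components of $\sum_j\mathbf u_j$ and the polynomials $S_w(U)$, $1\le|w|<r$, where $U(t)=\int_0^tu$. This gauge is compatible, and (16) can be met.

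*Proof.* Starting at $x=0$, we have $\omega=HU$ and $\dot y=G(y)HU$. Thus, (19) gives compatibility.

For general small $x$, apply $\mathbf u_0=-H^{-1}\omega/\Delta t$ first. This leads to a state $(y',0)$ with $y'=O(\|x\|)$. Take the block from Proposition 5.2 for the fields $GH$ and the state $y'$. Replace each of its entries $\mathbf a$ by the pair $(\mathbf a,-\mathbf a)/\Delta t$. The pair creates a triangular pulse of $H^{-1}\omega$ with integral $\mathbf a\Delta t$, so $y$ traces the same arc as in the driftless system. By (21), the final state is $O(\|x\|^{1+1/r})$.

If $\mathbf u_0$ were zero, (21) and invariance under reparametrization would make all polynomials in the gauge $O(\|x\|)$. Including $\mathbf u_0=O(\|x\|)$ changes them by $O(\|x\|)$. The block has norm $O(\|x\|^{1/r})$, so (16) holds. ∎

**Example 5.4 (Rigid body with two torques).** If the Jacobian of $g_0$ vanishes at the origin, the linear part of $F(0,\cdot)$ depends only on $\sum_j\mathbf u_j$, so (2) is compatible. This applies to Euler's equations
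$$\dot\omega_1=\alpha_1\omega_2\omega_3+u_1,\qquad\dot\omega_2=\alpha_2\omega_1\omega_3+u_2,\qquad\dot\omega_3=\alpha_3\omega_1\omega_2$$
with unknown coefficients and $\alpha_3\ne0$. Take $p=3$ and
$$\mathbf u_0=-(\omega_1,\omega_2)/\Delta t,\qquad\mathbf u_1=-\mathbf u_2=(a_1,a_2)/\Delta t,$$
where $|a_1|=|a_2|$ and $\frac23\alpha_3\Delta t\,a_1a_2=-\omega_3$.

The first step leads to $(0,0,\omega_3)+O(\|\omega\|^2)$. During the next two steps, the third component is $O(\|\omega\|)$, and the first two equal $(a_1,a_2)$ times a unit triangular pulse, up to $O(\|\omega\|^{3/2})$. The squared pulse has integral $2\Delta t/3$. Hence, the final state is $O(\|\omega\|^{3/2})$, while $\sigma=O(\|\omega\|)$. Thus, (16) holds, although the linearization is not stabilizable.

## VI. Conclusions and outlook

We proved recursive feasibility and exponential stability, in the sense of Definition 3.3, for MPC with terminal conditions and a sufficiently accurate lifted bilinear predictor. For smooth plants, this accuracy is reached with high probability from finitely many noise-free samples, without an invariant dictionary. The same gauge of the input appears in the error bound and in the stage cost. As a result, the terminal conditions can be met exactly for the plants that are robustly stabilizable in their structure class in the sense of Definition 4.3.

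The accuracy thresholds are qualitative and depend on the horizon. The dictionary has $(K+1)^n$ elements, and the analysis assumes global minimizers. Computable thresholds, smaller dictionaries, noisy measurements, and a numerical study remain to be addressed.
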